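# Evaluating Quickest Changepoint Detectors Exponentially Beyond the Sequence Length via Signed Splicing

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the average run length (ARL) and average detection delay (ADD) of an arbitrary changepoint detector can be estimated non-parametrically from dependent sequences that are exponentially shorter than the run length. The estimators, SP-ARL and SP-ADD, run the detector on spliced fragments and use signed weights to cancel the effect of the joins. For every geometrically ergodic, non-degenerate state-space model, they reach horizon $L$ from $N$ fragments of length $T$ once $T\gg\log L$ and $N\gg L^2T^2$. No model is fitted, and neither smoothness nor finite dimension is required. Under a Doeblin condition with constant $\delta$, we find the exact critical length, $\log L/|\log(1-\delta)|$. For every profile of irregular lengths, about $L$ frames beyond this depth are necessary and sufficient to estimate the ARL, up to a factor $\log^4L$. Mixing alone does not suffice: extrapolation can fail for 1-dependent data.

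## 1 Introduction

A detector usually runs in service for much longer than any recording used to test it. Its false-alarm rate must therefore be assessed on a time scale that the data never reach.

We study this problem for quickest changepoint detection (QCD) with unknown distributions and labeled sequences. Miyagawa and Ebihara (2026) proposed Kaplan–Meier estimators, KM-ARL and KM-ADD, which correct for irregular lengths within the observed range. Beyond the longest sequence, they observe that further assumptions are needed, and they suggest a parametric model for the run length.

Such a model restricts the detector. A detector can accumulate evidence for thousands of frames and stay silent on every available sequence. We ask whether qualitative assumptions on the *data* allow us to evaluate *every* detector.

For independent frames, one can concatenate sequences. For dependent frames, each join is an artificial change to which the detector may react. We show that a signed combination of concatenations cancels the joins in total variation. Although the weights are large and alternate in sign, the variance stays small.

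We make three contributions.

1. We construct estimators that extrapolate exponentially far, for all detectors and a broad non-parametric class of processes (Thm. 4.4).
2. Under a Doeblin condition, we determine which datasets of irregular lengths permit ARL estimation. The critical length is exact, and the required number of frames is determined up to logarithms (Thm. 5.1).
3. We prove that mixing alone does not permit such extrapolation (Thm. 5.2).

## 2 Related Work

The closest work is Miyagawa and Ebihara (2026), whose guarantees exclude the extrapolation region. Sahki et al. (2020) extrapolate by assuming an exponentially decaying survival function. Gandy and Kvaløy (2013) bootstrap control charts with independent observations, and their theory fixes the performance functional as the sample grows.

Block bootstraps (Künsch, 1989) concatenate fragments, and the matched-block bootstrap (Carlstein et al., 1998) reduces the resulting bias. Their guarantees concern regular statistics, not arbitrary stopping times. Hsu et al. (2012) learn long-sequence probabilities from triples of observations, for finite hidden Markov models (HMMs) under rank conditions.

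Our expansion is a damped form of the Boolean moment–cumulant formula (Speicher and Woroudi, 1997). The undamped recursion is the transfer tensor method of Cerrillo and Cao (2014), who use it to extrapolate quantum dynamics. Lorpaiboon et al. (2024) use related memory corrections for molecular kinetics. These methods rely on the memory terms decaying, which the undamped terms need not do in total variation. We prove that damping makes them decay, bound the statistical error, and give lower bounds.

The proofs also use Markov chain splitting (Nummelin, 1978) and the decomposition of U-statistics (Hoeffding, 1948). The pooled average below is a product-form estimator in the sense of Kuntz et al. (2022).

## 3 Spliced ARL & ADD

**Definitions.** Frames $X_1,X_2,\dots$ and hidden states $Y_0,Y_1,\dots$ take values in standard Borel spaces. Given the past, $(X_t,Y_t)$ has law $K_t(Y_{t-1};\cdot)$. Here $K_t=K$ for $t\le\nu$ and $K_t=K'$ for $t>\nu$, where $\nu\in\{0,1,\dots,\infty\}$ is the changepoint. The law $\pi$ of $Y_0$ is invariant for the pre-change state chain. The kernels and the state space are unknown.

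The dataset consists of independent sequences with lengths $T_i$ and changepoints $\nu_i$. We treat these labels as fixed, which covers labels drawn independently of the noise generating the frames. The pre-change length is $C_i=\min\{\nu_i,T_i\}$.

A detector is any stopping time $\tau\ge1$ of the frames, and we may run it on any input. Its ARL and restricted ARL are
$$\mu_\infty=\mathbb E_\infty[\tau],\qquad \mu_L=\mathbb E_\infty[\min\{\tau,L\}].$$
More generally, we estimate $\theta=\mathbb E_\nu f(X_1,\dots,X_L)$ for an arbitrary measurable $f$ with values in $[0,1]$. The norm $\|\cdot\|$ of a signed measure is its total absolute mass.

**Assumptions.** We use one of two conditions. Each is imposed on $K$, and also on $K'$ when $\nu<\infty$. Write $\bar K$ for the state transition kernel and $K^p(y;\cdot)$ for the law of $(X_1,\dots,X_p,Y_p)$ given $Y_0=y$.

**(N)** There is a finite function $V\ge1$ with $\pi(V)<\infty$ such that each kernel satisfies the following.

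- *Geometric ergodicity.* There are an invariant law $\pi_*$ with $\pi_*(V)<\infty$ and constants $C<\infty$, $\rho<1$ such that $|\bar K^nu-\pi_*(u)|\le C\rho^nV$ for all $n$ and all $|u|\le V$.
- *Non-degeneracy.* For some $p$, the measures $K^p(y;\cdot)$ have the same null sets for all $y$.

**(D$_\delta$)** $K(y;\cdot)\ge\delta\,(\pi K)(\cdot)$ for all $y$, where $0<\delta<1$.

Condition (N) covers geometrically ergodic Markov processes of any finite order with positive conditional densities, including nonlinear autoregressions. It covers irreducible aperiodic finite HMMs with positive emission densities. It also covers stable controllable Gaussian state-space models with nonsingular observation noise.

Condition (D$_\delta$) holds for any HMM whose hidden transition density lies in $[\sigma_-,\sigma_+]$, whenever $\delta\le\sigma_-/\sigma_+$. The emissions can be arbitrary.

**Conventional estimators.** KM-ARL never exceeds $\max_iC_i$. Plain concatenation also fails. Consider a process that repeats its last value, except that with probability $\delta_1$ it draws a new uniform value. Concatenating fragments of length $T$ raises the redraw rate by $(1-\delta_1)/T$. A detector that counts redraws notices this once $L\gg T^2$.

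**Key idea.** Fix a damping parameter $\delta\in(0,1)$. Under (D$_\delta$), we use the same $\delta$.

For an integer interval $J=(a,b]\subseteq(0,L]$, let $P_J$ be the law of the frames generated by $K_{a+1},\dots,K_b$ from a state drawn from $\pi$. A *cut set* $S\subseteq\{a+1,\dots,b-1\}$ splits $J$ into blocks. Let $P_J^S$ be the product of the measures $P_I$ over these blocks $I$. Define
$$B_J=\sum_S(-\delta)^{|S|}P_J^S,$$
and let $B_J^R$ be the product of the $B_I$ over the blocks of a cut set $R$.

For a function $\gamma$ on cut sets, put $\hat\gamma(S)=\sum_{R\subseteq S}(-1)^{|S\setminus R|}\gamma(R)$. Since $B_J^R=\sum_{S\supseteq R}(-\delta)^{|S\setminus R|}P_J^S$, we have
$$\sum_R\delta^{|R|}\gamma(R)B_J^R=\sum_S\delta^{|S|}\hat\gamma(S)P_J^S. \tag{1}$$
The same identity holds for a disjoint family of intervals. Taking $\gamma\equiv1$ gives
$$P_J=\sum_R\delta^{|R|}B_J^R. \tag{2}$$

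Let $g(R)$ be the indicator that all blocks of $R$ have length at most $T$. We truncate (2) to
$$Q_J=\sum_R\delta^{|R|}g(R)B_J^R=\sum_S\delta^{|S|}\hat g(S)P_J^S. \tag{3}$$
If $g(S)=0$, then $g$ vanishes on every subset of $S$, so $\hat g(S)=0$. Thus $Q_J$ involves only laws of at most $T$ consecutive frames. We omit the subscript when $J=(0,L]$.

Damping is essential. In the redraw example, the choice $\delta=1$ gives $\|B_{(0,t]}\|=(2-2\delta_1)^{t-1}$, which diverges when $\delta_1<1/2$.

Given fragments $z_0,\dots,z_{L-1}$ of length $T$, let $z^S$ be the path that fills each block $(a,b]$ of $S$ with the first $b-a$ frames of $z_a$. Set
$$F(z_0,\dots,z_{L-1})=\sum_{S:\,g(S)=1}\delta^{|S|}\hat g(S)f(z^S). \tag{4}$$

**SP-ARL.** Suppose $N\ge L$ sequences have $C_i\ge T$, and keep their first $T$ frames. Form disjoint pools $0,\dots,L-1$ of size $m=\lfloor N/L\rfloor$.

- The *pooled estimator* $\hat\theta$ averages $F$ over all choices of $z_a$ from pool $a$.
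- The *symmetrized estimator* $\tilde\theta$ averages $F$ over all ordered $L$-tuples of distinct sequences.

Both have mean $\int f\,dQ$. SP-ARL is $L$ times either estimator, with $f=\min\{\tau,L\}/L$.

**SP-ADD.** Fix a target changepoint $\nu<L$, which may exceed every observed length. Use $N$ sequences with $T\le\nu_i\le T_i-T$. From a sequence in pool $a$, take the $T$ frames following time $\nu_i-\min\{(\nu-a)_+,T\}$. By pre-change stationarity, their prefixes have laws $P_{(a,b]}$. Hence $\hat\theta$ again has mean $\int f\,dQ$.

Take $L=\nu+\Delta$. SP-ADD is $\Delta$ times the ratio of the estimates for
$$f=\min\{(\tau-\nu)_+,\Delta\}/\Delta\qquad\text{and}\qquad f=\mathbb 1\{\tau>\nu\}.$$
It targets $\mathbb E_\nu[\min\{\tau-\nu,\Delta\}\mid\tau>\nu]$. It does not require the delay to be independent of its censoring time. The denominator also yields the probability of false alarm.

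**Computation.** If the detector has $d$ internal states, these functions have the form $f=u^\top M_1(x_1)\cdots M_L(x_L)v$ with matrices of size $O(d)$. Let $\hat P_{(a,b]}$ be the average over pool $a$ of the matrix product on $(a,b]$. Starting from $\hat q_0=\mathrm{Id}$, compute
$$\hat B_{(a,b]}=\hat P_{(a,b]}-\delta\sum_{a<c<b}\hat B_{(a,c]}\hat P_{(c,b]},\qquad \hat q_b=\delta\sum_{(b-T)_+\le a<b}\hat q_a\hat B_{(a,b]}.$$
Classifying cut sets by their last cut gives $\hat\theta=\delta^{-1}u^\top\hat q_Lv$. The cost is $O((NT+LT^2)d^3)$ arithmetic operations.

## 4 Error Analysis

We split the error into truncation bias and finite-sample error. Both are governed by
$$\beta_t=\max_{|J|=t}\|B_J\|,\qquad r_T=\sum_{T<t\le L}\beta_t,\qquad \kappa=\max\Big\{1,\ \delta\sum_{t\le L}\beta_t\Big\}.$$
These quantities do not involve the detector. Proofs are given in App. A.

**Theorem 4.1 (Decay of the coefficients).**

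(i) Under (N), there are $\delta_0>0$ and $C<\infty$, depending only on the model, such that $\beta_t\le Ce^{-\delta t/2}$ for all $\delta\le\delta_0$ and all $t,L,\nu$.

(ii) Under (D$_\delta$), every $B_J$ is nonnegative and $\beta_t=(1-\delta)^{t-1}$.

Part (i) allows arbitrarily strong dependence between neighboring frames. Its strength affects only $\delta_0$ and $C$.

**Truncation bias.** The bias of either estimator is at most $\|P-Q\|$.

**Theorem 4.2 (Truncation bias bound).** If $Lr_T\le1/2$, then $\|P_J-Q_J\|\le2Lr_T$ for every interval $J$. Under (D$_\delta$), for all $L$ and $T$,
$$\|P-Q\|\le(1+\delta L)(1-\delta)^T.$$

**Finite-sample error.** Bounding (4) term by term would give a variance exponential in $L$. The next result accounts for the cancellations.

**Theorem 4.3 (Variance bounds).**

(i) If $Lr_T\le1/2$ and $m\ge144\kappa^4LT^2$, then $\operatorname{Var}\hat\theta\le2592\,\kappa^8LT^2/m$.

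(ii) If $\nu=\infty$, (D$_\delta$) holds and $N\ge710LT^3$, then $\operatorname{Var}\tilde\theta\le710\,LT^3/N$.

**Total estimation error.** Combining these bounds gives the main result.

**Theorem 4.4 (Exponential extrapolation).** Let $L\to\infty$ with
$$T/\log L\to\infty,\qquad N/(LT)^2\to\infty,$$
and set $\delta=\sqrt{(\log L)/T}$. For every model satisfying (N),
$$\sup_{\nu\in\{0,\dots,L-1,\infty\}}\ \sup_{0\le f\le1}\ \mathbb E\big|\hat\theta-\mathbb E_\nu f(X_1,\dots,X_L)\big|\longrightarrow0.$$
The conclusion also holds for a fixed $\delta\le\delta_0$ and $T=\lceil3\delta^{-1}\log L\rceil$, under the same condition on $N$.

The first choice of $\delta$ uses no knowledge of the model. Uniformly over detectors, SP-ARL estimates $\mu_L$ with error $o(L)$. SP-ADD has error $o_P(\Delta)$ whenever $\mathbb P_\nu(\tau>\nu)$ is bounded away from zero.

Passing to the unrestricted ARL requires a tail condition, as does any estimation of an unbounded mean (Bahadur and Savage, 1956). Suppose $\mathbb E_\infty\tau^2=O(M^2)$ for a known scale $M\to\infty$. Then
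$$0\le\mu_\infty-\mu_L\le\frac{\mathbb E_\infty\tau^2}{4L}=O(M^2/L).$$
Let $L/M\to\infty$ slowly enough. Then SP-ARL estimates $\mu_\infty$ with error $o(M)$, provided $T\gg\log M$ and $N\gg M^2T^2$.

## 5 Optimality

**Irregular lengths.** Fix any pre-change lengths $C_1,\dots,C_n$, and let
$$W_T=\sum_i(C_i-T+1)_+.$$
This is the number of pre-change frames at position $T$ or later in their sequence. Define the minimax risk for the hardest detector by
$$\mathcal R=\sup_\tau\ \inf_{\hat\mu}\ \sup_{K\text{ satisfying }(\mathrm D_\delta)}\ \frac{\mathbb E|\hat\mu-\mu_L|}{L}.$$
The outer supremum includes the frame space, and the post-change kernel is arbitrary. The estimator may use all the data and full knowledge of $\tau$ and $\delta$.

**Theorem 5.1 (Minimax bounds).** There are universal constants $c,C>0$ with the following properties. For every $T\ge1$ with $W_T\ge1$,
$$\mathcal R\le(1+\delta L)(1-\delta)^T+C\sqrt{\frac{LT^3(T+\delta^{-1}\log W_T)}{W_T}},$$
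and symmetrized SP-ARL, applied to spaced windows and clipped to $[0,L]$, attains this bound. For every $T\ge1$ with $4T+2\le L$,
$$\mathcal R\ge c\min\Big\{1,\ \delta L(1-\delta)^T,\ \frac{\delta L}{W_{T+1}}\Big\}+c\min\Big\{1,\sqrt{\frac L{W_1}}\Big\}.$$

To read these bounds, fix $\delta$, let $L\to\infty$, and put
$$T^*=\Big\lceil\frac{\log L}{|\log(1-\delta)|}\Big\rceil.$$

- *Necessity.* If $\mathcal R\to0$, then $W_{T^*+s_L}/L\to\infty$ for some $s_L\to\infty$. The lower bound gives this for each fixed shift $s$, and a diagonal argument gives $s_L$.
- *Sufficiency.* If $W_{T^*+s_L}/(L\log^4L)\to\infty$ for some $s_L\to\infty$, then $\mathcal R\to0$. Since $W_T$ is non-increasing, we may take $s_L\le\log L$ in the upper bound.

Thus sequences of length $T$ reach horizons $o((1-\delta)^{-T})$, and no sample size reaches further. The last term of the lower bound shows that even uncensored data need more than order $L$ frames. Once the sequences pass the critical length, censoring therefore costs only logarithmic factors.

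For example, suppose the lengths have a geometric tail, with $W_T\asymp ne^{-\lambda T}$ near $T^*$. The required number of sequences is then $L^{1+\lambda/|\log(1-\delta)|}$, up to logarithms. KM-ARL needs a sequence of length comparable to $L$, which takes exponentially many draws.

**Non-degeneracy cannot be dropped.**

**Theorem 5.2 (Mixing is not enough).** There are a frame space and detectors $\tau_T$ with the following property. Let $L_T\ge2(T+1)(1+\log(T+1))$, and let $\hat\mu_T$ be any estimators, each using any finite number of pre-change sequences of length $T$. Then some model with i.i.d. hidden states, and hence 1-dependent frames, satisfies
$$\limsup_{T\to\infty}\frac{\mathbb E\big|\hat\mu_T-\mathbb E_\infty\min\{\tau_T,L_T\}\big|}{L_T}\ge\frac14.$$

## 6 Discussion, Limitations, and Future Work

**Access to the detector.** The estimators need the raw frames and the ability to rerun the detector. The Kaplan–Meier estimators need only the detection times and labels, and do not require stationarity.

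**Computation and constants.** The statistical guarantees hold for all detectors. The polynomial-time algorithm applies when the number of detector states is polynomial. The constants are not optimized, and $\delta_0$ can be very small. This paper reports no experiments.

**Sample size.** We prove a nearly linear sample size only for the ARL under (D$_\delta$). Under (N), and for the ADD, our bound is nearly quadratic in $L$. We do not know whether that can be improved.

## Appendix A: Proofs

### A.1 Proof of Theorem 4.1

Our kernels map a state to a string of frames and a new state. A product of kernels concatenates the frames and integrates out the intermediate state.

Let $\Pi$ redraw the state from $\pi$ without emitting a frame, and let $D=\mathrm{Id}-\delta\Pi$. Expanding the factors $D$ shows that $B_{(a,b]}$ is the frame marginal of $\pi K_{a+1}DK_{a+2}\cdots DK_b$. Since $\pi D=(1-\delta)\pi$,
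$$(1-\delta)B_{(a,b]}\ \text{ is the frame marginal of }\ \pi(DK_{a+1})\cdots(DK_b). \tag{5}$$

Under (D$_\delta$), each $DK_t$ is a nonnegative kernel of mass $1-\delta$. This proves (ii).

For (i), let $|M|$ denote the state marginal of the total variation of a signed kernel $M$. Then $|MM'|\le|M||M'|$. We regard state kernels as operators for the norm $\|u\|_V=\sup|u|/V$. It suffices to prove, for each of the two kernels and all small $\delta$, that
$$\big\|\,|(DK)^t|\,\big\|_V\le Ce^{-\delta t/2}\qquad(t\ge0). \tag{6}$$
Indeed, (5) contains at most one power of each kernel, and $\pi(V)<\infty$.

*Step 1: cancellation within a block.* Set $\ell=10p$ and expand
$$(DK)^\ell=K^\ell-\delta\Lambda+\delta^2\Lambda_\delta',\qquad \Lambda=\sum_{i=0}^{\ell-1}K^i\Pi K^{\ell-i}.$$
The operators $|\Lambda|$ and $|\Lambda'_\delta|$ are bounded uniformly in $\delta$.

Non-degeneracy gives $\pi K^p\ll K^p(y';\cdot)$ for every $y'$. Hence $K^i\Pi K^{\ell-i}(y;\cdot)\ll K^\ell(y;\cdot)$ whenever $i\le\ell-p$. The part of $\Lambda(y;\cdot)$ that is absolutely continuous with respect to $K^\ell(y;\cdot)$ therefore has mass at least $\ell-p+1>0.9\ell$.

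Choose a jointly measurable density for this part, which is possible on standard Borel spaces. Let $\Lambda_n$ be the restriction of this part to the set where the density is at most $n$. By monotone convergence, we can fix $n$ so that $\pi_*\Lambda_n$ has mass at least $0.9\ell$.

For $\delta\le1/n$, both $K^\ell-\delta\Lambda_n$ and $\Lambda-\Lambda_n$ are nonnegative. Thus
$$|(DK)^\ell|\le A_\delta:=A+\delta E+\delta^2|\Lambda_\delta'|,$$
where $A=\bar K^\ell$ and $E$ is the state marginal of $\Lambda-2\Lambda_n$. The number $\eta=-\pi_*(E1)$ lies in $[0.8\ell,\ell]$.

*Step 2: averaging the cancellation.* Let $\Pi_*u=\pi_*(u)1$. We use the equivalent norm $\max\{|\pi_*(u)|,\|u-\Pi_*u\|_V\}$, in which $\Pi_*$ has norm one. Geometric ergodicity gives $A^i=\Pi_*+O(\rho^i)$, so the powers of $A$ are uniformly bounded.

Take $s=\lceil\delta^{-1/2}\rceil$. Expanding the power and using $\Pi_*E\Pi_*=-\eta\Pi_*$, we obtain
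$$A_\delta^s=A^s+\delta\sum_{i=0}^{s-1}A^iEA^{s-1-i}+O(\delta^2s^2)=(1-\eta\delta s)\Pi_*+O(\delta).$$
As $\delta\to0$, we have $s\to\infty$ and $\delta s\to0$. For small $\delta$, the norm of $A_\delta^s$ is therefore at most $e^{-\delta\ell s/2}$.

The powers $A_\delta^j$ with $j<s$ are uniformly bounded, because $\delta s=O(1)$. So are the powers $|DK|^j$ with $j<\ell$. Splitting $t$ into groups of $\ell s$ steps and a remainder proves (6). ∎

### A.2 Proof of Theorem 4.2

For a nonempty interval $J$, write $P'_J=\delta P_J$ and $Q'_J=\delta Q_J$. For an empty interval, set both equal to the scalar $1$.

Classify the cut sets omitted from (3) by their first block $(c,d]$ of length greater than $T$. Summing over the cuts on its left with (3), and on its right with (2), gives
$$P_{(a,b]}-Q_{(a,b]}=\sum_{\substack{(c,d]\subseteq(a,b]\\ d-c>T}}Q'_{(a,c]}\otimes B_{(c,d]}\otimes P'_{(d,b]}.$$
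We use induction on $b-a$. If $\|Q'_J\|\le2$ for all shorter intervals, the right side has norm at most $2Lr_T\le1$. This proves the first claim and closes the induction. We record that
$$\|Q_J'\|\le2\quad\text{for all }J. \tag{7}$$

Under (D$_\delta$), formula (2) is a mixture. Let $\mathbf R$ contain each of $1,\dots,L-1$ independently with probability $\delta$. Given $\mathbf R$, fill its blocks $J$ independently with laws $B_J/(1-\delta)^{|J|-1}$, and call the resulting path $X$. Then
$$\mathbb P(\mathbf R=R,\ X\in\cdot)=\delta^{|R|}B^R. \tag{8}$$
Consequently $\|P-Q\|=\mathbb P(g(\mathbf R)=0)$. A block longer than $T$ starts at $0$ or at a cut, and the next $T$ positions are uncut. A union bound gives $(1+\delta L)(1-\delta)^T$. ∎

### A.3 Proof of Theorem 4.3

*Step 1: an orthogonal expansion.* Let $\mathcal I_k$ be the set of tuples $I=(I_1,\dots,I_k)$ of disjoint intervals $I_j=(a_j,b_j]$ of length at most $T$, listed from left to right. For such a tuple:

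- $\partial I$ is the set of its endpoints that lie in $\{1,\dots,L-1\}$;
- $O(I)$ is the set of cut positions outside all the closed intervals $[a_j,b_j]$;
- the *stretches* are the maximal nonempty intervals of $(0,L]\setminus\bigcup_jI_j$.

Define a signed measure on the frames in the stretches by
$$G_I=\sum_{S\subseteq O(I)}\delta^{|\partial I|+|S|}\,\hat g(\partial I\cup S)\,P_{\rm out}^S.$$
The subscript "out" denotes the product over the blocks into which $S$ cuts the stretches. The sets $\partial I\cup S$ are exactly the cut sets having every $I_j$ as a block.

For $R\subseteq O(I)$, put
$$\gamma_I(R)=\sum_{A\subseteq\partial I}(-1)^{|\partial I\setminus A|}g(A\cup R).$$
Then $|\gamma_I|\le4^k$ and $\hat g(\partial I\cup S)=\hat\gamma_I(S)$. Identity (1) gives
$$G_I=\delta^{|\partial I|}\sum_{R\subseteq O(I)}\delta^{|R|}\gamma_I(R)B_{\rm out}^R. \tag{9}$$

Let $\varphi_I(z_1,\dots,z_k)$ be the integral of $f$ against $G_I$, with each $I_j$ filled by a prefix of $z_j$. A superscript $\circ$ denotes centering in every argument, which is an orthogonal projection in $L^2$.

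In (4), write the point mass on each block $J$ as $P_J$ plus its centered remainder, and expand the product. This yields
$$F=\int f\,dQ+\sum_{k\ge1}\sum_{I\in\mathcal I_k}\varphi_I^\circ(z_{a_1},\dots,z_{a_k}). \tag{10}$$

*Step 2: proof of (i).* We first show that
$$\|G_I\|\le4^k(3\kappa^2)^{k+1}. \tag{11}$$
In (9), fix one of the at most $4^k$ sets $A$ defining $\gamma_I$. In each stretch, also fix the first and last cuts of $R$, or specify that there are none. Then $g(A\cup R)$ is a fixed number in $\{0,1\}$ times the indicator that, in each stretch, all blocks between the first and last cuts have length at most $T$.

The sum over the remaining cuts therefore factorizes. A stretch $(a,b]$ without cuts contributes $B_{(a,b]}$. A stretch with first and last cuts $c\le d$ contributes
$$\delta\,B_{(a,c]}\otimes Q'_{(c,d]}\otimes B_{(d,b]}.$$
By (7), the sum of the norms over all choices for one stretch is at most $(\kappa+2\kappa^2)/\delta\le3\kappa^2/\delta$.

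There are at most $k+1$ stretches. Each has an endpoint in $\partial I$, and distinct stretches share no endpoint. Hence $\delta^{|\partial I|}$ absorbs the factors $1/\delta$, which proves (11).

Now group the terms of (10) by the set $\{a_1,\dots,a_k\}$. Each group has at most $T^k$ terms, so its $L^2$ norm is at most $3\kappa^2(12\kappa^2T)^k$. Distinct groups are orthogonal. Because each group is centered in every argument, averaging over the pools divides its variance by $m^k$. Therefore
$$\operatorname{Var}\hat\theta\le9\kappa^4\Big[\Big(1+\frac{144\kappa^4T^2}{m}\Big)^L-1\Big]\le\frac{2592\,\kappa^8LT^2}{m},$$
where we used $e^x-1\le2x$ on $[0,1]$.

*Step 3: proof of (ii).* The fragments are now i.i.d. Put $\varphi_k=\sum_{I\in\mathcal I_k}\varphi_I$. By (10), $\tilde\theta-\int f\,dQ$ is a sum of orthogonal degenerate U-statistics with kernels $\varphi_k^\circ$. Symmetrizing a kernel does not increase its norm, so
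$$\operatorname{Var}\tilde\theta\le\sum_{k=1}^L\binom Nk^{-1}\|\varphi_k^\circ\|_2^2\le\sum_{k=1}^L\Big(\frac kN\Big)^k\|\varphi_k^\circ\|_2^2. \tag{12}$$

Fix $k$ and write $h=\varphi_k^\circ$. Let $h_I$ be the conditional expectation of $h$ given the first $|I_j|$ frames of its $j$th argument, for each $j$. It is centered in every argument, and $\|h_I\|_2\le\|h\|_2$.

We work on the probability space (8). By (2), it has the following property. Given that both endpoints of an interval $J$ lie in $\mathbf R\cup\{0,L\}$, the frames and cuts inside $J$ are independent of those outside, and the frames in $J$ have law $P_J$.

Define
$$Z_I=\mathbb 1\{\partial I\subseteq\mathbf R\}\ \gamma_I(\mathbf R\cap O(I))\ h_I(X_{I_1},\dots,X_{I_k}).$$
This property and (9) give
$$\mathbb EZ_I^2\le16^k\|h\|_2^2,\qquad \|h\|_2^2=\langle\varphi_k,h\rangle=\mathbb E\Big[f(X)\sum_{I\in\mathcal I_k}Z_I\Big]. \tag{13}$$

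Say that $(a,b]$ and $(c,d]$ *touch* if $[a,b]\cap[c,d]\neq\emptyset$. We claim that $\mathbb E[Z_IZ_{I'}]=0$ whenever some interval $(a,b]$ of $I'$ touches no interval of $I$.

The variable $Z_{I'}$ vanishes unless $a,b\in\mathbf R\cup\{0,L\}$, so condition on that event. Each of $a,b$ is then either an end of $(0,L]$ or a member of every cut set $A\cup(\mathbf R\cap O(I))$ appearing in $\gamma_I$. Since $b-a\le T$, the value of $g$ on these sets does not depend on the cuts strictly between $a$ and $b$. Thus $Z_I$ depends on nothing inside $(a,b]$.

The variable $Z_{I'}$ depends on the inside of $(a,b]$ only through one argument of $h_{I'}$. Integrating out that argument gives zero, which proves the claim.

At most $3T^2$ intervals of length at most $T$ touch a given one. Each $I$ is therefore correlated with at most $\binom{3kT^2}{k}\le(3eT^2)^k$ tuples $I'$. Also $|\mathcal I_k|\le\binom{LT}k\le(eLT/k)^k$. It follows that
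$$\mathbb E\Big(\sum_IZ_I\Big)^2\le\Big(\frac{48e^2LT^3}{k}\Big)^k\|h\|_2^2.$$
Since $|f|\le1$ and $48e^2<355$, Cauchy–Schwarz in (13) gives $\|h\|_2^2\le(355LT^3/k)^k$. Substituting into (12),
$$\operatorname{Var}\tilde\theta\le\sum_{k\ge1}\Big(\frac{355LT^3}N\Big)^k\le\frac{710LT^3}{N}.\qquad∎$$

### A.4 Proof of Theorem 4.4

With the first choice of parameters, $\delta\le\delta_0$ eventually. In both cases, Thm. 4.1 gives, uniformly in $\nu$,
$$\kappa\le\max\{1,2C\},\qquad Lr_T\le2CL\delta^{-1}e^{-\delta T/2}.$$
For the first choice, put $x=\delta T$. Then $x/\log L\to\infty$ and eventually $\delta^{-1}\le x$, so $Lr_T\to0$. For the second choice, $Lr_T=O(L^{-1/2})$.

In both cases $m/(LT^2)\to\infty$. Thms. 4.2 and 4.3(i) then show that the bias and the variance tend to zero, uniformly in $f$ and $\nu$. ∎

### A.5 Proof of Theorem 5.1

*Upper bound.* Cut each pre-change sequence into windows of length $T$ separated by gaps of length $s=\lceil2\delta^{-1}\log W_T\rceil$. A sequence with $C_i\ge T$ yields
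$$1+\Big\lfloor\frac{C_i-T}{T+s}\Big\rfloor\ge\frac{C_i-T+1}{T+s}$$
windows. Their total number $N$ thus satisfies $W_T/(T+s)\le N\le W_T$.

Condition (D$_\delta$) implies $\bar K(y,\cdot)\ge\delta\pi$. Given the past, the state at the end of a gap is therefore within total variation distance $(1-\delta)^s$ of $\pi$. Hence the windows can be coupled with i.i.d. fragments, with failure probability at most $N(1-\delta)^s\le1/W_T$.

Apply $\tilde\theta$ to the windows and clip it to $[0,1]$. If $N\ge710LT^3$, Thms. 4.2 and 4.3(ii) bound its risk by
$$(1+\delta L)(1-\delta)^T+\sqrt{710LT^3/N}+1/W_T.$$
Otherwise this expression exceeds one, and any estimate in $[0,1]$ satisfies the bound.

*Lower bounds.* We use Le Cam's two-point inequality. If two data laws are within total variation distance $1/2$ and their targets differ by $\Gamma$, every estimator has expected error at least $\Gamma/4$ under one of them. We let the post-change kernel emit a constant, so post-change frames carry no information. It suffices to prove the bound for each of the two terms separately.

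*First term.* Let the state be $(U,\sigma,\xi)$. Under $\pi$, its components are independent: the tag $U$ is uniform on $[0,1]$, $\sigma$ is Bernoulli$(\alpha)$, and $\xi$ is uniform on $\{0,1\}^T$.

At each step, redraw the state from $\pi$ with probability $\delta$. Otherwise keep $U$ and $\sigma$, and replace $\xi$ by
$$(\xi_2,\dots,\xi_T,\ \sigma\oplus\xi_1\oplus\dots\oplus\xi_T).$$
The frame consists of the tag and the last bit of the new state. The update of $\xi$ is a bijection, so $\pi$ is invariant and (D$_\delta$) holds.

Call a maximal stretch of observed frames with a common tag a *run*. The first $T$ bits of a run are uniform and independent of $\sigma$. Any $T+1$ consecutive bits of a run have parity $\sigma$.

Couple the models with parameters $\alpha$ and $0$ by using the same runs, the same tags, and the same first $T$ bits in each run. The datasets agree unless some run of length greater than $T$ has $\sigma=1$. This has probability at most $\alpha W_{T+1}(1-\delta)^T$, which is at most $1/2$ for
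$$\alpha=\min\Big\{1,\ \frac1{2W_{T+1}(1-\delta)^T}\Big\}.$$

Let the detector raise an alarm when the last $T+1$ frames share a tag and have odd parity. For parameter $0$, we have $\mu_L=L$.

For parameter $\alpha$, consider the event that frame $j$ is a redraw with $\sigma=1$ and none of the next $T$ frames is a redraw, for $1\le j\le\lfloor L/2\rfloor-T$. There are at least $L/4$ such events, and any two are disjoint or independent. The sum of their probabilities satisfies $\lambda\ge\alpha\delta L(1-\delta)^T/4$.

By the second moment inequality, at least one occurs with probability at least $\lambda/(1+\lambda)$. In that case $\tau\le L/2$. Hence $L-\mu_L\ge(L/4)\min\{1,\lambda\}$, which gives the first term.

*Second term.* Take i.i.d. Bernoulli$(u)$ frames, which satisfy (D$_\delta$), and raise an alarm at the first $1$. Then $\mu_L=\sum_{t<L}(1-u)^t$. For $L\ge6$ and $u\le2/L$, its derivative in $u$ is at most $-cL^2$.

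Compare $u=1/L$ with $u=(1+\varepsilon)/L$, where $\varepsilon=\frac14\min\{1,\sqrt{L/W_1}\}$. The targets differ by at least $c\varepsilon L$. The Kullback–Leibler divergence between the datasets is at most $2W_1\varepsilon^2/L\le1/8$. Pinsker's inequality and the two-point bound complete the proof. ∎

### A.6 Proof of Theorem 5.2

Fix bits $\sigma=(\sigma_d)_{d\ge2}$. The process has one independent component for each $d$.

In component $d$, the hidden vectors $A_0,A_1,\dots$ are i.i.d. and uniform on the elements of $\{0,1\}^d$ with parity $\sigma_d$. The frame at time $t$ is
$$\big(A_t\oplus A_{t-1},\ j_t,\ A_t(j_t)\big),$$
where the indices $j_t$ are independent and uniform on $\{1,\dots,d\}$. The full hidden states are i.i.d., and the frames are stationary and 1-dependent.

The differences $A_t\oplus A_{t-1}$ are i.i.d. uniform vectors of even parity, independent of $A_0$. Given these differences, observing $A_t(j_t)$ is equivalent to observing $A_0(j_t)$. Any $d-1$ coordinates of $A_0$ are uniform, whatever the value of $\sigma_d$. Hence the law of $T=d-1$ frames does not depend on $\sigma_d$.

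Let $\tau_T$ read component $d=T+1$. It waits until all $d$ indices have appeared, recovers the parity of $A_0$, and raises an alarm exactly when that parity is odd. If $\sigma_d=0$, its restricted ARL is $L_T$. If $\sigma_d=1$, the coupon collector bound shows that its restricted ARL is at most $d(1+\log d)\le L_T/2$.

We may clip $\hat\mu_T$ to $[0,L_T]$, since this only lowers its risk. Let $e_T(\sigma)\in[0,1]$ be its risk divided by $L_T$. Flipping $\sigma_{T+1}$ preserves the data law and changes the target by at least $L_T/2$. So the average of $e_T$ over independent fair bits $\sigma$ is at least $1/4$.

The reverse Fatou lemma gives $\mathbb E_\sigma\limsup_Te_T(\sigma)\ge1/4$. Some $\sigma$ therefore satisfies the claim. ∎
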